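# A preference-free, asymptotically maximin strategy for the benchmarked asset management game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the game of Deshpande and Jacka, an investor trades without constraints in a linear Gaussian factor model while the market sets the volatility of her benchmark. Her optimal portfolio depends on her risk sensitivity $\theta$. We show that this dependence can be removed, at arbitrarily small cost, if she may react to the benchmark with a small positive lag $\Delta$. She holds the Kelly portfolio plus a delayed moving average, with gain $\kappa$, of the portfolio that tracks the benchmark. When $\kappa$ is large and $\kappa\Delta$ is small, this one strategy is maximin for all increasing $[0,1]$-valued functionals of the path of relative wealth, up to a uniformly small error in the payoff and in the initial capital. For the risk-sensitive criterion with $0<\theta<2$, $\kappa=\tau/\Delta$ and $\Delta$ small, it loses $O(\sqrt\Delta)$ if $\tau<(2-\theta)/4$, and its guaranteed payoff is $-\infty$ if $\tau>(2-\theta)/4$.

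**Key Words**: Risk-sensitive control, zero sum stochastic differential game, Kelly portfolio, strategies with delay.

## 1 Introduction

This article asks how much an investor needs to know about her own objective when an opponent chooses her benchmark. Write $V$ for her wealth, $L$ for the benchmark and $F=\log(V/L)$. In risk-sensitive benchmarked asset management she maximizes
$$J=-\frac2\theta\log E\big[e^{-\theta F_T/2}\big],$$
where $\theta>0$ measures her aversion to fluctuations of $F_T$. Many other objectives are equally reasonable. She may want to finish ahead of the benchmark, to stay above a floor throughout, or to reach a target before hitting a floor. Each objective normally calls for its own portfolio.

Bielecki and Pliska [2] brought risk-sensitive control to factor models of asset returns, and Kuroda and Nagai [12] treated correlated noise by a change of measure. Davis and Lleo [5] added a benchmark with given volatility. Their optimal portfolio, recently rederived by Lleo and Runggaldier [14], puts weight $2/(2+\theta)$ on the Kelly portfolio and weight $\theta/(2+\theta)$ on a benchmark-tracking portfolio, and adds a hedge obtained from a Riccati equation. Deshpande and Jacka [6] handed the benchmark's volatility to a hostile market and obtained a saddle point for $0<\theta<2$. That solution again depends on $\theta$, on the horizon and on the factor dynamics.

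The closest result on independence from preferences is that of Bell and Cover [1], carried to continuous time by Garivaltis [10]. Two investors share one market, and the payoff is an increasing function of their terminal wealth ratio. Each should take a private fair gamble, which depends on the payoff, and then invest log-optimally. Browne [3] solved portfolio games between investors with different opportunities, with strategies that depend on the payoff. Possamaï, Touzi and Zhang [15] treat general path-dependent games through an Isaacs equation for the given payoff. In repeated symmetric matrix games, Feldman, Kalai and Tennenholtz [7] showed that imitation can replace knowledge of the payoffs.

Our question is: *does the benchmark game have one strategy that serves every objective?* We show that, asymptotically, it does. The investor puts weight one on the Kelly portfolio and weight one on a delayed moving average of the tracking portfolio. The rule involves neither the objective, the horizon, the factor dynamics nor the benchmark's drift, and it uses no randomization.

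Theorem 5.1 treats all increasing path functionals with values in $[0,1]$. For each $\epsilon>0$, one choice of gain and lag guarantees, to within $\epsilon$, whatever any lagged strategy could guarantee from $e^{-\epsilon}$ times the capital. The theorem also shows that the game has a value when the functional is concave in relative wealth. Theorem 5.4 treats the unbounded criterion $J$ for $0<\theta<2$ and finds the critical product of gain and lag.

An investor who could copy the benchmark instantly would have the last move, and the problem would be easy. With any positive lag the market has the last move. Its volatility is unbounded and may oscillate arbitrarily fast, so the tracking error need not be small. Indeed, copying the last observed volatility is ruinous (Proposition 5.5). The main step is to show that averaging reduces the tracking error, at worst, to a nearly fair gamble on a noise independent of prices and factors. The market could already have produced such a gamble from untraded risk.

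Section 2 states the game (**P1**). Section 3 introduces a one-player problem (**P2**) and the strategy. Section 4 contains the verification lemma that links the two problems, and Section 5 solves the game. We end with some open questions.

## 2 The zero sum stochastic differential game with a reaction lag

Fix $T<\infty$ and $m,n\ge1$. Let $W$ be an $(m+n)$-dimensional Brownian motion with its augmented natural filtration. As in [6], there is a bond with interest rate $r_t$, and there are $m$ stocks and $n$ factors with
$$\frac{dS^i_t}{S^i_t}=(a+AX_t)^i\,dt+(\Sigma\,dW_t)^i,\qquad dX_t=(b+BX_t)\,dt+\Lambda\,dW_t,\quad X_0=x.$$
These coefficients are constant, and $\Sigma$ has rank $m$. Put $d_t=a+AX_t-r_t\mathbf 1$.

Let $\mathcal P^k$ be the set of progressively measurable $\mathbb R^k$-valued processes whose paths are almost surely in $L^2[0,T]$. The investor chooses $h\in\mathcal P^m$, the market chooses $\gamma\in\mathcal P^{m+n}$, and
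$$\frac{dV_t}{V_t}=(r_t+h_t'd_t)\,dt+h_t'\Sigma\,dW_t,\qquad \frac{dL_t}{L_t}=(\alpha_t+\beta_tX_t)\,dt+\gamma_t'\,dW_t .$$
We assume that $r,\alpha,\beta$ are deterministic and continuously differentiable. Let $f=V_0/L_0>0$, and write $F(h,\gamma)$ for the path of $\log(V/L)$. The norm and inner product of $L^2[0,T]$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The letter $\iota$ denotes a fixed unit vector of the appropriate dimension.

A **strategy** for the investor is a map $\mathsf h:\mathcal P^{m+n}\to\mathcal P^m$ that has some lag $\Delta>0$. This means that, for every $t\ge0$, if $\gamma=\tilde\gamma$ a.e. on $[0,t]\times\Omega$, then $\mathsf h(\gamma)=\mathsf h(\tilde\gamma)$ a.e. on $[0,(t+\Delta)\wedge T]\times\Omega$. Strategies $\mathsf g$ for the market are defined in the same way. This is a version of the strategies with delay of Cardaliaguet and Rainer [4]. Ordinary controls are the constant strategies.

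A **criterion** is a Borel map $\Phi:C[0,T]\to[0,1]$ that is nondecreasing for the pointwise order. The three objectives described in words in the introduction are examples. We call $\Phi$ **risk averse** if $R\mapsto\Phi(\log R)$ is concave on the strictly positive continuous paths. The lower and upper values are
$$\underline u_\Phi=\sup_{\mathsf h}\inf_\gamma E\,\Phi\big(F(\mathsf h(\gamma),\gamma)\big),\qquad \overline u_\Phi=\inf_{\mathsf g}\sup_h E\,\Phi\big(F(h,\mathsf g(h))\big).$$

**Problem (P1).** Find a sequence of strategies for the investor, chosen without reference to the objective, whose guaranteed payoffs approach the lower value, both for criteria $\Phi$ and for $J$.

**Remark 2.1.** Unlike [6], we impose no exponential moment conditions on the controls. In the lower value the market knows the investor's strategy, and hence her current portfolio, when it chooses $\gamma$.

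The solution has six steps.

*Step 1.* Split off the Kelly portfolio and bound the game by a one-player problem (**P2**).

*Step 2.* Define the strategy and prove a pathwise inequality for its tracking error.

*Step 3.* Dominate the effect of the tracking error by a gamble on an extra Brownian motion.

*Step 4.* Reproduce that gamble with the untraded noise of the model.

*Step 5.* Solve (**P1**) for bounded criteria.

*Step 6.* Solve (**P1**) for the risk-sensitive criterion.

## 3 Problem reformulation

*Step 1*

**Splitting off the Kelly portfolio.** After an orthogonal change of Brownian coordinates we may assume that $\Sigma=(\sigma,0)$, with $\sigma$ an invertible $m\times m$ matrix. Split $W=(W^1,W^2)$, $\gamma=(\gamma^1,\gamma^2)$ and $\Lambda=(\Lambda_1,\Lambda_2)$ accordingly. Thus $W^1$ is traded and $W^2$ is not.

Let $\lambda=\sigma^{-1}d$, and let $h^K=(\Sigma\Sigma')^{-1}d$ be the Kelly portfolio. We describe a portfolio $h$ by its **overlay**
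$$w=\sigma'(h-h^K)=\sigma'h-\lambda .$$
For an integrand $g$ and a Brownian motion $Y$ of the same dimension, write
$$\ell_t(g,Y)=\int_0^tg_s'\,dY_s-\frac12\int_0^t|g_s|^2ds .$$
Then $\exp\ell(g,Y)$ is a positive local martingale, and so has expectation at most one. Itô's formula gives
$$F(h,\gamma)=K+\ell(w,W^1)-\ell(\gamma^1,W^1)-\ell(\gamma^2,W^2),\tag{3.1}$$
where
$$K_t=\log f+\int_0^t\Big(r_s-\alpha_s-\beta_sX_s+\tfrac12|\lambda_s|^2\Big)ds+\int_0^t\lambda_s'\,dW^1_s .$$
For $\nu\in\mathcal P^n$ put $K^\nu=K-\ell(\nu,W^2)$. This is the log performance of the Kelly portfolio against a benchmark that carries only untraded risk.

**Problem (P2).** For a criterion $\Phi$ and $s\in\mathbb R$, find
$$v_\Phi(s)=\inf_{\nu\in\mathcal P^n}E\,\Phi(K^\nu+s).$$
The shift $s$ has the same effect as multiplying the initial capital by $e^s$.

**Lemma 3.1.** *For every criterion, $\underline u_\Phi\le v_\Phi(0)\le\overline u_\Phi$.*

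**Proof.** Fix $\nu$ and a strategy $\mathsf h$ with lag $\Delta$. Iterate the map $\gamma\mapsto(\sigma'\mathsf h(\gamma)-\lambda,\nu)$. By induction, iterates $j$ and $j+1$ agree up to time $j\Delta$, so a fixed point is reached in finitely many steps. At that point $w=\gamma^1$, and $F=K^\nu$ by (3.1). This proves the first inequality.

Given $\mathsf g$, the map $h\mapsto h^K+(\sigma')^{-1}\mathsf g^1(h)$ has a fixed point for the same reason. There $F=K^\nu$ with $\nu=\mathsf g^2(h)$, which proves the second inequality. ∎

*Step 2*

**The averaging strategy.** Fix a gain $\kappa\ge1$ and a lag $\Delta>0$. For $g\in L^2([0,T];\mathbb R^m)$, solve
$$\dot z_t=-z_t+g_t-\kappa z_{t-\Delta},\qquad z_t=0\ \text{ for }t\le0,\tag{3.2}$$
on successive intervals of length $\Delta$, and put $(\mathcal Tg)_t=\kappa z_{t-\Delta}$. For small $\kappa\Delta$ this is approximately an exponentially weighted average of $g$ over a window of length $1/\kappa$. Our strategy is
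$$\mathsf h^{\kappa,\Delta}(\gamma)=h^K+\mathcal T\big[(\Sigma\Sigma')^{-1}\Sigma\gamma\big].\tag{3.3}$$
It has lag $\Delta$. Its input is observable, since $\int_0^t\Sigma\gamma_s\,ds$ is the quadratic covariation of $\log S$ with $\log L$.

The operator $\mathcal T$ is linear and acts coordinatewise, so the overlay of (3.3) is $\mathcal T\gamma^1$. Call $y=g-\mathcal Tg=\dot z+z$ the **tracking error**. For $g\in\mathcal P^m$ put
$$D_t(g)=\ell_t(g,W^1)-\ell_t(\mathcal Tg,W^1)=\ell_t(y,W^1)-\int_0^t(\mathcal Tg)'y\,ds.\tag{3.4}$$
By (3.1),
$$F\big(\mathsf h^{\kappa,\Delta}(\gamma),\gamma\big)=K^{\gamma^2}-D(\gamma^1).\tag{3.5}$$

The next estimate is a continuous-time relative of the regret bound for gradient descent with delayed feedback [16].

**Lemma 3.2.** *Let $\eta>0$, and let $\phi$ be a continuous $\mathbb R^m$-valued Gaussian process with $E|\phi_t-\phi_s|^2\le\mathrm{const}\,|t-s|$. There are random variables $C_\kappa\ge0$, depending only on $\phi,\eta,\kappa$, such that for all $\Delta>0$, all $g\in L^2$ and all $t\le T$,*
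$$\int_0^t(\phi-\mathcal Tg)'y\,ds\le(\kappa\Delta+\eta)\int_0^t|y|^2ds+C_\kappa .\tag{3.6}$$
*For each $s>0$ we have $\log Ee^{sC_\kappa}=O(\kappa^{-1/2})$ as $\kappa\to\infty$. In particular $C_\kappa\to0$ in probability.*

**Proof.** Put
$$N_t=\int_0^tz'y\,ds=\frac12|z_t|^2+\int_0^t|z|^2ds .$$
Expanding $|y|^2=|\dot z+z|^2$ shows that $\int_0^t|\dot z|^2\le\int_0^t|y|^2$. By Cauchy–Schwarz and Fubini, $\int_0^t|z_s-z_{s-\Delta}|^2ds\le\Delta^2\int_0^t|\dot z|^2ds$. Hence
$$\int_0^t(\mathcal Tg)'y\,ds\ge\kappa N_t-\kappa\Delta\int_0^t|y|^2ds .$$

Let $\psi$ be the piecewise linear interpolation of $\phi$ on $\lceil\sqrt\kappa\,\rceil$ equal intervals. Integration by parts and Young's inequality give
$$\int_0^t\psi'y\,ds=\psi_t'z_t+\int_0^t(\psi-\dot\psi)'z\,ds\le\kappa N_t+\frac{|\psi_t|^2}{2\kappa}+\frac{\|\psi-\dot\psi\|^2}{4\kappa},$$
$$\int_0^t(\phi-\psi)'y\,ds\le\eta\int_0^t|y|^2ds+\frac{\|\phi-\psi\|^2}{4\eta}.$$
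Since $|\psi_t|^2\le|\psi_0|^2+\|\psi\|^2+\|\dot\psi\|^2$, these three inequalities yield (3.6) with
$$C_\kappa=\frac{\|\phi-\psi\|^2}{4\eta}+\frac{|\psi_0|^2+\|\psi\|^2+\|\dot\psi\|^2}{\kappa}.$$

The hypothesis on $\phi$ gives $E\|\phi-\psi\|^2=O(\kappa^{-1/2})$ and $E\|\dot\psi\|^2=O(\kappa^{1/2})$. Thus $EC_\kappa=O(\kappa^{-1/2})$.

Finally, $sC_\kappa$ is the squared norm of a Gaussian vector in a Hilbert space. It is therefore a sum of squares of independent normal variables, with means $\mu_i$ and variances $v_i$, say. Once $sEC_\kappa\le1/4$, every $v_i\le1/4$, and
$$\log Ee^{sC_\kappa}=\sum_i\Big(-\tfrac12\log(1-2v_i)+\frac{\mu_i^2}{1-2v_i}\Big)\le2sEC_\kappa .\qquad∎$$

## 4 Verification lemma for the game

We use an auxiliary space carrying independent Brownian motions $\tilde W^1,W^2,W^0$ of dimensions $m,n,m$. Let $\mathbb H$ be their augmented filtration, and put $\tilde W=(\tilde W^1,W^2)$. An **$\mathbb H$-integrand** is an $\mathbb H$-progressive process with almost surely square integrable paths.

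Two standard facts will be needed. First, each control agrees a.e. with a progressive functional of the Brownian path. It can therefore be evaluated on any Brownian motion without changing the law of $F$. Second:

**(A)** Every Borel map from $C([0,T];\mathbb R^{m+n})$ to $C[0,T]$ is a limit of continuous maps in Wiener measure.

We regard $K$ and $K^\nu$ as such Borel maps.

*Step 3*

**Proposition 4.1.** *Let $G$ be a Borel map as in (A), and let $0<\epsilon<1$. There are constants $\kappa_0,\eta>0$ and an $\mathbb H$-adapted process $W^1$ with the following properties.*

1. *$W=(W^1,W^2)$ is a Brownian motion in its own filtration.*
2. *Let $\kappa\ge\kappa_0$ and $\kappa\Delta\le\eta$, and let $g\in\mathcal P^m$ be evaluated on $W$. Then there is an $\mathbb H$-integrand $\zeta$ such that $Z=\exp\ell(\zeta,W^0)$ is bounded and, with probability at least $1-\epsilon$,*
$$\|G(W)-G(\tilde W)\|_\infty\le\frac\epsilon2\quad\text{and}\quad D_t(g)\le\log Z_t+\frac\epsilon2\ \text{ for all }t\le T .$$

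The process $W^1$ will have its path close to $\tilde W^1$ and its martingale part equal to $W^0$. Brownian motions built in this way from two independent ones are studied by Föllmer, Wu and Yor [9].

**Proof.** For $\rho>0$, regard $O_t=\rho\int_0^t\tilde W^1_s\,ds+W^0_t$ as an observation of $\tilde W^1$, and let $\bar W_t=E[\tilde W^1_t\mid O_s,\ s\le t]$. By the Kalman–Bucy theorem [13, Chapter 10], the innovation
$$W^1_t=W^0_t+\int_0^t\phi_s\,ds,\qquad\phi=\rho(\tilde W^1-\bar W),\tag{4.1}$$
is a Brownian motion. The error variance $P_t$ of each coordinate solves $\dot P=1-\rho^2P^2$ with $P_0=0$, and $d\bar W=\rho P\,dW^1$. Thus $\rho P_t=\tanh\rho t$. Since $W^1$ is independent of $W^2$, property 1 holds.

Each coordinate of $\tilde W^1_t-\bar W_t$ has variance at most $1/\rho$. The same is true of
$$W^1_t-\bar W_t=\int_0^t(1-\tanh\rho s)\,dW^1_s .$$
Hence $W^1_t-\tilde W^1_t\to0$ in $L^2$ as $\rho\to\infty$. These differences are tight in path space, being differences of Brownian motions. So $W\to\tilde W$ uniformly in probability. Both processes have Wiener law, and (A) gives $G(W)\to G(\tilde W)$ in probability.

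Now fix the constants in the following order.

- Choose $\rho$ so that $P(\|G(W)-G(\tilde W)\|_\infty>\epsilon/2)\le\epsilon/3$.
- Choose $\eta\in(0,1/4)$ so that $c=1-4\eta$ satisfies $(c^{-1}-1)\log(3/\epsilon)\le\epsilon/4$.
- The process $\phi$ solves $d\phi=\rho\,d\tilde W^1-\rho\tanh(\rho t)(\phi\,dt+dW^0)$, so Lemma 3.2 applies to it. Choose $\kappa_0$ so that $P(C_\kappa>\epsilon/4)\le\epsilon/3$ for all $\kappa\ge\kappa_0$.

None of these choices involves $g$.

Let $y=g-\mathcal Tg$. Approximating $y$ by step processes in (4.1) shows that $\int y'dW^1=\int y'dW^0+\int\phi'y\,ds$. By (3.4), (3.6) and $\kappa\Delta\le\eta$,
$$D_t(g)\le\int_0^ty'\,dW^0-\Big(\frac12-2\eta\Big)\int_0^t|y|^2ds+C_\kappa=\frac1c\,\ell_t(cy,W^0)+C_\kappa .$$

Let $\zeta=cy$ until $\ell(cy,W^0)$ first reaches $\log(3/\epsilon)$, and let $\zeta=0$ afterwards. Then $Z\le3/\epsilon$. By the maximal inequality for positive supermartingales, the level is reached with probability at most $\epsilon/3$. If it is not reached, then
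$$c^{-1}\ell_t(cy,W^0)=c^{-1}\log Z_t\le\log Z_t+\epsilon/4\quad\text{for all }t .$$
The three exceptional events have total probability at most $\epsilon$. ∎

*Step 4*

We now remove the extra noise $W^0$ by a chattering argument of the kind used for relaxed controls. This is where $n\ge1$ is needed.

**Lemma 4.2.** *For any $\mathbb H$-integrands $\nu$ and $\zeta$, of dimensions $n$ and $m$, the process*
$$\tilde K=K(\tilde W)-\ell(\nu,W^2)-\ell(\zeta,W^0)$$
*is a limit in law, in $C[0,T]$, of processes $K^{\nu_j}$ with $\nu_j\in\mathcal P^n$.*

**Proof.** The set of such limit laws is closed. Also, if integrands converge in $L^2[0,T]$ in probability, the corresponding processes $\ell$ converge uniformly in probability. So we may assume that $(\nu,\zeta)$ is constant on each interval $(t_i,t_{i+1}]$ of a finite deterministic partition, with value a bounded continuous function of the path of $(\tilde W,W^0)$ up to $t_i$. Then $\ell(\nu,W^2)+\ell(\zeta,W^0)$ is a finite sum, and equals $\Psi(\tilde W,W^0)$ for a continuous map $\Psi$ into $C[0,T]$.

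On the original space put
$$\mathbf s_j(t)=\sqrt2\,(\sin jt,\sin2jt,\dots,\sin mjt)',\qquad W^{0,j}_t=\int_0^t\mathbf s_j(s)\,\iota'dW^2_s .$$
Uniformly in $t$, we have $\int_0^t\mathbf s_j\to0$ and $\int_0^t\mathbf s_j\mathbf s_j'\to tI$. Thus the covariances of the Gaussian processes $(W,W^{0,j})$ converge to those of $(\tilde W,W^0)$. The $\mathbf s_j$ are uniformly bounded, so these processes are tight and converge in law.

Let $\nu^{(j)},\zeta^{(j)}$ be the step functionals evaluated at $(W,W^{0,j})$, and define
$$\nu_j=\nu^{(j)}+(\mathbf s_j'\zeta^{(j)})\,\iota\in\mathcal P^n .$$
Then
$$\int\nu_j'\,dW^2=\int\nu^{(j)\prime}dW^2+\int\zeta^{(j)\prime}dW^{0,j}.$$
The step functionals are bounded and the partition is fixed, so
$$\int_0^t\big(|\nu_j|^2-|\nu^{(j)}|^2-|\zeta^{(j)}|^2\big)ds\to0$$
uniformly in $t$ and in the sample point. Therefore $K^{\nu_j}=K(W)-\Psi(W,W^{0,j})+o(1)$.

The law of $W$ does not depend on $j$. By (A), we may replace $K$ by a continuous map with an error that is small in probability uniformly in $j$. The continuous mapping theorem finishes the proof. ∎

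## 5 Solving the zero sum stochastic differential game

*Step 5*

Write
$$I_\Phi(\kappa,\Delta)=\inf_\gamma E\,\Phi\big(F(\mathsf h^{\kappa,\Delta}(\gamma),\gamma)\big)$$
for the payoff that the averaging strategy guarantees.

**Theorem 5.1.** *In the model of Section 2 the following hold.*

*(a) For each $\epsilon>0$ there are $\kappa_0,\eta>0$ such that, whenever $\kappa\ge\kappa_0$ and $\kappa\Delta\le\eta$,*
$$v_\Phi(-\epsilon)-\epsilon\ \le\ I_\Phi(\kappa,\Delta)\ \le\ \underline u_\Phi\ \le\ v_\Phi(0)\qquad\text{for every criterion }\Phi .\tag{5.1}$$
*The constants depend on $\epsilon$ and the model, but not on $\Phi$ or $f$.*

*(b) If $v_\Phi$ is left-continuous at $0$, then*
$$I_\Phi(\kappa,\Delta)\to\underline u_\Phi=v_\Phi(0)\qquad\text{as }\kappa\to\infty,\ \kappa\Delta\to0 .$$
*For any given $\Phi$ this condition holds for all but countably many $f$. It holds for every $f$ if $\Phi$ is uniformly continuous or risk averse.*

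*(c) If $\Phi$ is risk averse, the game has a value: $\underline u_\Phi=\overline u_\Phi=v_\Phi(0)$.*

**Proof.** (a) By Lemma 3.1, only the first inequality needs proof. We may assume $\epsilon<1$. Apply Proposition 4.1 with $G=K-\log f$. Given $\gamma$, take $g=\gamma^1$ and put
$$\tilde K=K(\tilde W)-\ell(\gamma^2,W^2)-\ell(\zeta,W^0).$$
By (3.5), with probability at least $1-\epsilon$ we have $F\ge\tilde K-\epsilon$ on the whole of $[0,T]$. Hence
$$E\,\Phi(F)\ge E\,\Phi(\tilde K-\epsilon)-\epsilon .$$

Since $\gamma^2$ is an $\mathbb H$-integrand, Lemma 4.2 gives $K^{\nu_j}\to\tilde K$ in law. By Skorokhod's representation theorem we may take this convergence to be almost sure. Monotonicity of $\Phi$ then gives
$$E\,\Phi(\tilde K-\epsilon)\ge E\,\Phi(K^{\nu_j}-2\epsilon)-P\big(\|K^{\nu_j}-\tilde K\|_\infty>\epsilon\big).$$
Letting $j\to\infty$, we get $E\,\Phi(F)\ge v_\Phi(-2\epsilon)-\epsilon$ for every $\gamma$. Replacing $\epsilon$ by $\epsilon/2$ proves (5.1).

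(b) The limit follows from (5.1). The quantity $v_\Phi(s)$ is a nondecreasing function of $s+\log f$, so it has at most countably many discontinuities. It is continuous if $\Phi$ is uniformly continuous.

Suppose $\Phi$ is risk averse, and put $U(R)=\Phi(\log R)$. For a fixed path $R$, the function $t\mapsto U(tR)$ is concave and nonnegative on $(0,\infty)$, so $U(tR)/t$ is nonincreasing. For every path $\mathbf x$ and $s\ge0$ this gives
$$0\le\Phi(\mathbf x+s)-\Phi(\mathbf x)\le1-e^{-s}\le s .\tag{5.2}$$
So $v_\Phi$ is again continuous.

(c) Fix $\nu\in\mathcal P^n$, and let the market apply the same filter to the investor's overlay: $\mathsf g(h)=(\mathcal Tw,\nu)$. By (3.1), $F=K^\nu+D(w)$. Choose $\kappa,\Delta$ by Proposition 4.1 with $G=K^\nu$. For every $h$, taking $g=w$ gives
$$E\,\Phi(F)\le E\,U(RZ)+\epsilon,\qquad R=\exp\big(K^\nu(\tilde W)+\epsilon\big).$$

The bounded martingale $Z$ is orthogonal to stochastic integrals against $\tilde W$. By martingale representation, $E[Z_t\mid\tilde W]=1$ for all $t$. Conditionally on $\tilde W$ the path $R$ is fixed. The function $U$ is bounded and concave on an open convex subset of $C[0,T]$, so it has a supergradient at $R$, which is a finite signed measure $\mu$. Thus
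$$U(RZ)\le U(R)+\int_{[0,T]}R_t(Z_t-1)\,\mu(dt),$$
and the last term has conditional mean zero.

With (5.2) this gives $E\,\Phi(F)\le E\,\Phi(K^\nu)+2\epsilon$ for every $h$. Hence $\overline u_\Phi\le v_\Phi(0)$. Lemma 3.1 and part (b) complete the proof. ∎

The theorem also solves the game for the probability of beating the benchmark, a criterion that is neither continuous nor concave. Let $\mathcal N$ be the standard normal distribution function.

**Corollary 5.2.** *For every $f>0$,*
$$\sup_{\mathsf h}\inf_\gamma P(V_T>L_T)=\inf_{\nu\in\mathcal P^n}E\big(1-e^{-K^\nu_T}\big)^+,$$
*and (3.3) attains this as $\kappa\to\infty$, $\kappa\Delta\to0$. If $A=0$, $\beta=0$, $\alpha=r$ and $f=1$, both sides equal $2\mathcal N(\|\lambda\|/2)-1$.*

**Proof.** Let $\Phi(\mathbf x)=1_{\{\mathbf x_T>0\}}$. We claim that
$$v_\Phi(s)=\inf_\nu E\big(1-e^{-s-K^\nu_T}\big)^+ .$$
The right side is Lipschitz in $s$, so the claim allows us to apply Theorem 5.1(b). By changing $f$ we may take $s=0$. The inequality "$\ge$" holds pointwise.

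For the converse, fix $\nu$, $\epsilon>0$ and $\delta\in(0,T)$, and define
$$\pi=\min\big(1,e^{-2\epsilon-K^\nu_{T-\delta}}\big),\qquad H=\Big\{\mathcal N\big(\delta^{-1/2}\iota'(W^2_T-W^2_{T-\delta})\big)\le\pi\Big\},$$
$$Y=1-e^{-\epsilon}+e^{-\epsilon}\,1_H/\pi .$$
Given the past at time $T-\delta$, the variable $Y$ has mean one, is bounded away from zero, and depends only on the later increment of $W^2$. Hence $Y=\exp\ell_T(\mu,W^2)$ for some $\mu\in\mathcal P^n$ that vanishes before $T-\delta$.

Put $\tilde\nu=\nu1_{[0,T-\delta]}+\mu$. On $H$ we have $K^{\tilde\nu}_T\le K_T-K_{T-\delta}-\epsilon$. Therefore
$$v_\Phi(0)\le E(1-\pi)+P(K_T-K_{T-\delta}>\epsilon).$$
Letting $\delta\to0$ and then $\epsilon\to0$ proves the claim.

In the special case, $K_T$ is a function of $W^1$, and is normal with mean $\|\lambda\|^2/2$ and variance $\|\lambda\|^2$. Since $E[\exp\ell_T(\nu,W^2)\mid W^1]\le1$, Jensen's inequality shows that $\nu=0$ is optimal. A Gaussian integration gives the stated value. ∎

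*Step 6*

We turn to the unbounded criterion $J$. Let $p=\theta/2\in(0,1)$ and $\bar A=\sigma^{-1}A$. Regarding $\lambda$ as a function of $(t,x)$, consider
$$\begin{aligned}
&\partial_tu+(b+Bx)'Du+\tfrac12\operatorname{tr}(\Lambda\Lambda'D^2u)+r-\alpha-\beta x+\tfrac12|\lambda|^2\\
&\qquad-\frac p2|\lambda+\Lambda_1'Du|^2-\frac{p}{2(1-p)}|\Lambda_2'Du|^2=0,\qquad u(T,x)=\log f,
\end{aligned}\tag{5.3}$$
where $Du$ is the gradient in $x$. Substituting $u=\frac12x'Q_tx+q_t'x+k_t$ gives linear equations for $q$ and $k$, and
$$\dot Q+(B-p\Lambda_1\bar A)'Q+Q(B-p\Lambda_1\bar A)-Q\Big(p\Lambda_1\Lambda_1'+\frac p{1-p}\Lambda_2\Lambda_2'\Big)Q+(1-p)\bar A'\bar A=0,\qquad Q_T=0 .$$
This is the Riccati equation of a linear regulator with nonnegative cost, so it has a solution on all of $[0,T]$ [8, Chapter IV]. Evaluating at $(t,X_t)$, define
$$\hat\gamma^1=-p(\lambda+\Lambda_1'Du),\qquad\hat\gamma^2=-\frac p{1-p}\Lambda_2'Du,\qquad\hat h=h^K+(\sigma')^{-1}\hat\gamma^1 .$$

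The next lemma is the saddle point result of Deshpande and Jacka [6]. We rederive it because we need the identity (5.4), and because our formulas differ from the printed ones. The first order condition for the operator (3.15) of [6] gives $\hat\gamma=-\frac{\theta}{2-\theta}(\Sigma'\hat h+\Lambda'Du)$, as here, whereas (5.5) of [6] has the opposite sign on $\Sigma'\hat h$.

**Lemma 5.3.** *Let $0<\theta<2$. Then $d\hat P=\exp\ell_T(\hat\gamma,W)\,dP$ is a probability measure. With $\hat W=W-\int\hat\gamma\,ds$, every pair of controls satisfies*
$$e^{p(u(0,x)-J(h,\gamma))}=\hat E\,e^{p\Xi},\qquad\Xi=\ell_T(\gamma-\hat\gamma,\hat W)-\ell_T(w-\hat\gamma^1,\hat W^1).\tag{5.4}$$
*Consequently $J(h,\hat\gamma)\le u(0,x)\le J(\hat h,\gamma)$, and the first inequality is strict unless $h=\hat h$ a.e.*

**Proof.** The control $\hat\gamma$ is affine in $X$ with $C^1$ coefficients, so $|\hat\gamma_t|\le\mathrm{const}\,(1+\sup_{s\le t}|W_s|)$. Under this condition of Beneš the stochastic exponential is a martingale [11, Corollary 3.5.16].

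By Itô's formula and (5.3),
$$-p\,d\big(K^{\hat\gamma^2}_t+u(t,X_t)\big)=\hat\gamma_t'\,dW_t-\tfrac12|\hat\gamma_t|^2dt .$$
Hence $-p\big(K_T^{\hat\gamma^2}-u(0,x)\big)=\ell_T(\hat\gamma,W)$. We also have
$$\ell(\gamma,W)-\ell(\hat\gamma,W)=\ell(\gamma-\hat\gamma,\hat W),$$
and likewise for $w$ and $\hat\gamma^1$. So (3.1) gives $F_T=K_T^{\hat\gamma^2}-\Xi$, and (5.4) follows.

Stochastic exponentials have mean at most one. Jensen's inequality for $t^p$ and $t^{-p}$ therefore gives the two inequalities. Equality in the first forces $\exp\ell_T(w-\hat\gamma^1,\hat W^1)=1$ almost surely, and hence $w=\hat\gamma^1$ a.e. ∎

Thus $u(0,x)$ is the value for $J$, whether the players use controls or strategies. Write
$$I_\theta(\kappa,\Delta)=\inf_\gamma J\big(\mathsf h^{\kappa,\Delta}(\gamma),\gamma\big).$$

**Theorem 5.4.** *Let $0<\theta<2$ and $\tau>0$.*

*(a) If $\tau<(2-\theta)/4$, there are constants $c_1,\kappa_0$, depending on $\theta$, $\tau$ and the model, such that*
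$$u(0,x)-c_1\kappa^{-1/2}\le I_\theta(\kappa,\Delta)\le u(0,x)\qquad\text{whenever }\kappa\ge\kappa_0\text{ and }\kappa\Delta\le\tau .$$

*(b) If $\tau>(2-\theta)/4$, then $I_\theta(\tau/\Delta,\Delta)=-\infty$ for all sufficiently small $\Delta$.*

*In particular, any one sequence with $\kappa\to\infty$ and $\kappa\Delta\to0$ is asymptotically maximin for every $\theta\in(0,2)$.*

**Proof.** Note that $(2-\theta)/4=(1-p)/2$.

*Proof of (a).* The upper bound is Lemma 5.3. For the lower bound choose $\eta>0$ with $c=1-2\tau-2\eta>p$. Given $\gamma$, put $y=\gamma^1-\mathcal T\gamma^1$ and $\xi=(y,\gamma^2-\hat\gamma^2)$. With $w=\mathcal T\gamma^1$, expanding the squares in (5.4) gives
$$\Xi=\ell_T(\xi,\hat W)+\int_0^T(\hat\gamma^1-\mathcal T\gamma^1)'y\,ds .$$

Under $\hat P$ the factor solves a linear equation with bounded deterministic coefficients. So Lemma 3.2 applies under $\hat P$ with $\phi=\hat\gamma^1$. Since $|y|\le|\xi|$, it gives
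$$\Xi\le\frac1c\,\ell_T(c\xi,\hat W)+C_\kappa .$$
Apply Hölder's inequality with exponents $c/p$ and $c/(c-p)$. With $s=pc/(c-p)$ we obtain
$$u(0,x)-J\le\frac1s\log\hat E\,e^{sC_\kappa}=O(\kappa^{-1/2}).$$
The right side does not depend on $\gamma$ or $\Delta$.

*Proof of (b).* The market oscillates at a frequency between $\sqrt\kappa$ and $1/\Delta$. Let $\kappa=\tau/\Delta$ and $\omega=\Delta^{-3/4}$. Put $z_t=\omega^{-1}\sin(\omega t)\,\iota$ for $t\ge0$ and $z_t=0$ for $t<0$. Let
$$y=\dot z+z,\qquad w_t=\kappa z_{t-\Delta}.$$
By (3.2), $\mathcal T(y+w)=w$. For $M>0$ let the market play $\gamma=(M(y+w),0)$. By (3.4) and (3.5),
$$F_T=K_T-M\int_0^Ty'\,dW^1+M^2\Big(\tfrac12\|y\|^2+\langle w,y\rangle\Big).$$

Let $P^M$ be the measure under which $W^1$ has drift $pMy$. Girsanov's theorem and Jensen's inequality give
$$J\le M^2\Big(\frac{1-p}2\|y\|^2+\langle w,y\rangle\Big)+E^MK_T .$$
Under $P^M$ the factor is shifted by $M\chi$, where $\chi_t=p\int_0^te^{B(t-s)}\Lambda_1y_s\,ds$. So the right side is a quadratic polynomial in $M$ with leading coefficient
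$$\frac{1-p}2\|y\|^2+\langle w,y\rangle+\frac12\|\bar A\chi\|^2+p\langle\bar A\chi,y\rangle .\tag{5.5}$$

Now let $\Delta\to0$. Then $\|y\|^2\to T/2$, and integration by parts shows that $\chi\to0$ uniformly. For $t\ge\Delta$, Taylor's formula gives
$$w_t=\kappa z_t-\tau\cos(\omega t)\,\iota+O(\omega\Delta),$$
while $|w_t-\kappa z_t|\le\tau$ for $t<\Delta$. Moreover,
$$\kappa\langle z,y\rangle=\kappa\big(\tfrac12|z_T|^2+\|z\|^2\big)=O(\kappa/\omega^2)\to0 .$$
Hence $\langle w,y\rangle\to-\tau T/2$, and (5.5) tends to $\frac T2\big(\frac{1-p}2-\tau\big)<0$. For each sufficiently small $\Delta$, letting $M\to\infty$ gives $J\to-\infty$. ∎

Finally we show why the solution averages, why it reacts to the benchmark, and why it is only asymptotically optimal.

**Proposition 5.5.**

*(a) Let $0<\Delta\le T/2$. The strategy that copies the last observation, with overlay $w_t=\gamma^1_{t-\Delta}1_{\{t\ge\Delta\}}$, has $\inf_\gamma J=-\infty$ for every $\theta>0$.*

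*(b) Suppose $A=0$, $\beta=0$ and $a\ne r_0\mathbf 1$, and fix two different values of $\theta$ in $(0,2)$. No sequence of ordinary controls is asymptotically maximin for both. No strategy with positive lag is exactly maximin for both.*

**Proof.** (a) Take $\gamma=(M\iota1_{[0,\Delta]},0)$. By (3.1),
$$F_T=K_T+M\,\iota'(W^1_{2\Delta}-2W^1_\Delta).$$
As $M\to\infty$ this tends to $-\infty$ with probability $1/2$. By Fatou's lemma, $J\to-\infty$.

(b) Here $Du=0$, so $\hat h=(1-p)h^K$. The portfolio $h^K$ is deterministic and nonzero near time $0$.

Suppose $\inf_\gamma J(h_j,\gamma)\to u(0,x)$, and put $Y_j=V_T^{h_j}/V_T^{\hat h}$. Then $\hat EY_j\le1$, and (5.4) with $\gamma=\hat\gamma$ gives $\hat EY_j^{-p}\to1$. Hence
$$\hat E\big[Y_j^{-p}-1+p(Y_j-1)\big]\to0 .$$
The integrand is a nonnegative convex function of $Y_j$ that vanishes only at $1$. So $V_T^{h_j}\to V_T^{\hat h}$ in probability. This limit is different for the two values of $\theta$.

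If a strategy $\mathsf h$ is exactly maximin, Lemma 5.3 forces $\mathsf h(\hat\gamma)=(1-p)h^K$. But on $[0,\Delta]$ the control $\mathsf h(\gamma)$ does not depend on $\gamma$. So this can hold for at most one $p$. ∎

## 6 Conclusion

Against a market that controls the benchmark's volatility, an unconstrained investor with a short reaction lag can do almost as well without specifying her objective as with it. The Kelly portfolio plus a moving average of the tracking portfolio achieves this for bounded increasing path criteria, in the sense of (5.1), and for every risk sensitivity in $(0,2)$.

We have not obtained a rate in Theorem 5.1, nor shown that the rate in Theorem 5.4(a) is the best possible. For criteria that are not risk averse we have studied only the lower value, and the unbounded criterion with $\theta\ge2$ is not covered. It would also be interesting to know what survives under portfolio constraints or transaction costs.
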